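# Subspace Estimation from Incomplete and Heavy-Tailed Observations: Sharp Thresholds for Oja's Method, GROUSE and PETRELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Eldar and Lu showed that Oja's method, GROUSE and PETRELS follow deterministic ordinary differential equations (ODEs) as the dimension $n$ grows. They deduced that Oja's method is equivalent to GROUSE, and that missing data act as a loss of signal-to-noise ratio. Their analysis assumes a constant subsampling ratio $\alpha$ and noise with all moments finite. We determine how far it extends.

Let $\alpha=n^{-\beta}$ with $0\le\beta<1$, keep the effective signal strength fixed, and let the noise have tail index $\nu\in(2,4)$. GROUSE and PETRELS follow their ODEs if $\nu>2+2/(3-2\beta)$. Below this threshold they lose the subspace, even when started at the truth. For Oja's method the threshold is the minimum of the same number and $3$. Both equivalences therefore fail on explicit regions. We also find the exact order of the sample complexity of Oja's method and GROUSE. For Student noise with three degrees of freedom and $n^{-1}\ll\alpha\le n^{-1/2}$, they need $\Theta(n)$ and $\Theta(\sqrt n/\alpha)$ samples, respectively. For constant $\alpha$, we give necessary and sufficient conditions for the ODE limit and for its $\mathcal O(1/\sqrt n)$ rate.

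## I. Introduction

Streaming algorithms estimate a low-dimensional subspace by updating a basis each time a partially observed vector arrives. Three standard examples are Oja's method [2], [5], GROUSE [3] and PETRELS [4]. Wang, Eldar and Lu [1] proved that their principal angles to the true subspace converge to solutions of ODEs at rate $\mathcal O(1/\sqrt n)$. Oja's method and GROUSE have the same ODE. Moreover, the subsampling ratio $\alpha$ and the signal covariance $\Lambda^2$ enter only through the product $\alpha\Lambda^2$.

The ODEs thus suggest that one may observe ever fewer entries, provided that $\alpha\Lambda^2$ stays fixed. They also suggest that only the variance of the noise matters. We prove lower bounds that limit both suggestions, and upper bounds that match them. There are three contributions.

1. *A sharp phase diagram.* Theorem 1 bounds the distance to the ODE for every noise law of finite variance and every $\alpha\gg1/n$. Theorem 2 shows, for power-law tails, that the estimate collapses when this bound diverges. The boundary for Oja's method separates from that of GROUSE and PETRELS at $\alpha=n^{-1/2}$ (Proposition 1).

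2. *A polynomial gap between Oja's method and GROUSE.* The lower bound covers every deterministic schedule of step sizes of order at most $1/n$, and a constant step size attains it. The two sample complexities can differ by a power of $n$ (Proposition 2). The cause is the imputation step of Oja's method, which leaves no trace in the ODE.

3. *Optimal hypotheses in the original regime.* For constant $\alpha$, the limit theorems of [1] hold if and only if the noise tail is $o(x^{-8/3})$. The $\mathcal O(1/\sqrt n)$ rate holds if and only if the tail is $\mathcal O(x^{-10/3})$ (Theorem 3).

Section II describes the model and the algorithms. Section III states the theorems and reviews earlier work, and Section IV develops their implications. Section V proves the theorems from three lemmas, whose proofs are in the Supplementary Materials.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a tuple of matrices it is the Euclidean norm of all entries. The rows of $U$ and $X$ are $u_i$ and $x_i$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on all fixed parameters, including the horizon $T$, but not on $n$, the time scale $N$ or the current iterate. All statements are for large $n$. Conditioning on the past before step $k$ is denoted by $\mathbb E_k$.

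## II. Problem Formulation and Overview of Algorithms

### A. Observation Model

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, with $d$ fixed. At step $k$ we observe a diagonal $0$–$1$ mask $\Omega_k$ and the vector
$$y_k=\Omega_k(Uc_k+a_k).$$
The coefficients, noise vectors and masks are mutually independent. We assume the following throughout.

- **(A.1)** The entries of the $a_k$ are i.i.d. copies of a fixed random variable $\mathsf a$ with mean zero and variance one.
- **(A.2)** The vectors $g_k=\sqrt\alpha\,c_k$ have a fixed law with mean zero, covariance $B=\alpha\Lambda^2\succ0$ and finite fourth moments.
- **(A.3)** Each entry is observed independently with probability $\alpha=\alpha_n\in(0,1]$, and $m:=\alpha n\to\infty$.
- **(A.4)** $U$ and the initial estimate $X_0$ are deterministic, have orthonormal columns, and satisfy $\sum_i(\|u_i\|^4+\|x_{0,i}\|^4)\lesssim1/n$.

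Condition (A.4) is the incoherence assumption of [1]. We say that the noise has *tail index* $\nu\in(2,4)$ if
$$\mathbb P(x<|\mathsf a|\le2x)\asymp x^{-\nu}\qquad(x\to\infty).$$
A standardized Student variable with $\nu$ degrees of freedom is an example.

### B. The Three Algorithms

We use Algorithms 1–3 of [1]. Fix $\epsilon_0\in(0,1)$. A sample is skipped unless it passes the test $\lambda_{\min}(X_k^\top\Omega_kX_k)>\epsilon_0\alpha$. If it passes, compute
$$\widehat w_k=\arg\min_w\|y_k-\Omega_kX_kw\|,\qquad r_k=y_k-\Omega_kX_k\widehat w_k .$$

*Oja's method* imputes the missing entries, which gives the vector $X_k\widehat w_k+r_k$. With step size $\eta_k$, it sets
$$\widetilde X_k=X_k+\eta_k(X_k\widehat w_k+r_k)\widehat w_k^\top,\qquad X_{k+1}=\widetilde X_k(\widetilde X_k^\top\widetilde X_k)^{-1/2}.$$

*GROUSE* puts $e_k=\widehat w_k/\|\widehat w_k\|$ and $\theta_k=\eta_k\|r_k\|\|\widehat w_k\|$, and performs the rotation
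$$X_{k+1}=X_k+\Big[(\cos\theta_k-1)X_ke_k+\sin\theta_k\frac{r_k}{\|r_k\|}\Big]e_k^\top. \tag{1}$$
There is no change if $\theta_k=0$.

*PETRELS*, in the simplified form studied in [1], has a discount factor $\gamma$ and sets
$$X_{k+1}=X_k+r_k\widehat w_k^\top R_k,\qquad R_{k+1}^{-1}=\gamma R_k^{-1}+\alpha\,\widehat w_k\widehat w_k^\top .$$

## III. Main Results: The Range of the Scaling Limits

### A. Performance Metric and Limiting ODEs

Put $K_k=U^\top X_k$, $W_k=X_k^\top X_k$ and $Q_k=K_kW_k^{-1/2}$. The singular values of $Q_k$ are the cosines of the principal angles. Their product is
$$\Delta_k=|\det Q_k|\in[0,1].$$

Let $N=N_n\ge n$. An algorithm runs *on time scale $N$* if its parameters are chosen as follows.

- For Oja's method and GROUSE, $\eta_k=\tau(k/N)/N$ for a fixed Lipschitz function $\tau\ge0$.
- For PETRELS, $\gamma=1-\mu/N$ and $R_0=(\tau_0/N)I$ for fixed $\mu,\tau_0>0$. We then write $A_k=R_k^{-1}/N$ and $\eta_k=1/N$.

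Let $\vartheta=n/N$. The ODE for Oja's method and GROUSE is
$$\dot Q=\tau(I-QQ^\top)BQ-\tfrac12\vartheta\tau^2Q(I+Q^\top BQ). \tag{2}$$
For PETRELS, with $\Sigma=W^{-1}(W+K^\top BK)W^{-1}$, it is
$$\dot K=(I-KW^{-1}K^\top)BKW^{-1}A^{-1},\qquad \dot W=\vartheta A^{-1}\Sigma A^{-1},\qquad \dot A=\Sigma-\mu A, \tag{3}$$
and $Q=KW^{-1/2}$. Both start from the initial values of the algorithm. For $N=n$ these are the equations of [1].

### B. The Effect of One Large Entry: Main Ideas

The following heuristic explains the results and is not used in the proofs. Suppose a sample is dominated by one noise entry $\mathsf a$, on a row with $\|x_i\|\approx n^{-1/2}$. Then $\|r\|\approx|\mathsf a|$ and $\|\widehat w\|\approx|\mathsf a|/(\alpha\sqrt n)$. GROUSE and PETRELS turn by an angle of about $\mathsf a^2/(\alpha N\sqrt n)$, until this reaches order one.

Oja's method moves toward the imputed vector $X\widehat w+r$, so it never turns by more than $\|r\|/\|\widehat w\|\approx\alpha\sqrt n$. The angle therefore saturates at $H/\sqrt n$, where
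$$H=\begin{cases}\sqrt n&\text{for GROUSE and PETRELS},\\ \min\{\sqrt n,\ \alpha n\}&\text{for Oja's method.}\end{cases}$$
Summing the squared angles over the $mN$ observed entries suggests the parameter
$$\kappa=\mathbb E\Big[\mathsf a^2\min\Big\{H,\frac{\mathsf a^2}{\alpha N}\Big\}\Big]. \tag{4}$$
For tail index $\nu$, a dyadic decomposition gives $\kappa\asymp H(\alpha NH)^{1-\nu/2}$. Equivalently,
$$\kappa\asymp\Big(\frac{N_*}{N}\Big)^{\nu/2-1},\qquad N_*:=\frac1\alpha\,H^{\frac{4-\nu}{\nu-2}}. \tag{5}$$

### C. Upper and Lower Bounds

**Theorem 1 (Finite-sample bound).** *Run any of the three algorithms on a time scale $N\ge n$. For every fixed $T$,*
$$\mathbb E\max_{k\le TN}\|Q_k-Q(k/N)\|\lesssim\frac1{\sqrt N}+\frac1{\alpha n}+\kappa .$$

For the converse, set $\delta_*=0$ if $\alpha$ is constant and $\delta_*=\sqrt{\epsilon_0}$ otherwise. This level comes from the skipping test: above it, we can show that samples are still accepted.

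**Theorem 2 (Collapse).** *Let the noise have tail index $\nu\in(2,4)$, and let $k_n=o(N_*)$. Consider either*

- *Oja's method or GROUSE, with any deterministic step sizes $0\le\eta_k\le C/n$ such that $\liminf_n\sum_{k<k_n}\eta_k>0$; or*
- *PETRELS on a time scale $N\ge n$, with $k_n=\lfloor tN\rfloor$ for a fixed $t>0$.*

*Then $\mathbb P(\Delta_{k_n}>\delta)\to0$ for every $\delta>\delta_*$.*

Theorem 2 applies to every fixed signal strength $B$ and to every initial estimate, including $X_0=U$. For constant $\alpha$ we can characterize the admissible noise laws with no regularity assumption on the tail.

**Theorem 3 (Exact conditions for constant $\alpha$).** *Let $\alpha$ and $\tau>0$ be constant, let $N=n$, and suppose $\liminf_n\Delta_0>0$. For any of the three algorithms and any $T>0$, put $\mathrm{err}_n=\mathbb E\max_{k\le Tn}\|Q_k-Q(k/n)\|$.*

1. *$\mathrm{err}_n\to0$ if and only if $\mathbb P(|\mathsf a|>x)=o(x^{-8/3})$.*
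2. *$\mathrm{err}_n=\mathcal O(n^{-1/2})$ if and only if $\mathbb P(|\mathsf a|>x)=\mathcal O(x^{-10/3})$.*
3. *For tail index $\nu\in[8/3,10/3]$, $\mathrm{err}_n\asymp n^{2-3\nu/4}$.*

*The lower bounds already hold at the single step $k=\lfloor tn\rfloor$, for every sufficiently small fixed $t>0$.*

### D. Related Work

The closest work is [1], which treats constant $\alpha$, $N=n$ and noise with all moments finite. We follow its strategy of splitting increments into a drift, a martingale and a remainder while propagating incoherence. Gheissari and Jagannath [8] prove universality of ODE limits for a broad class of stochastic gradient methods, assuming at least 24 moments and delocalized parameters. Dey [9] finds the sharp threshold for Oja's method from a random start with complete Gaussian data. Vanishing subsampling ratios appear in the noiseless local analysis of GROUSE in [10]. To our knowledge, the dependence of the thresholds on $\alpha$ and the separation between the algorithms are new.

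Balzano [6] showed that an Oja step equals a GROUSE step with a different step size. Formula (8) below is a version of that identity. The matching step size depends on the current sample, and Proposition 2 shows that this dependence can change the sample complexity by a power of $n$. The use of a determinant to measure progress is due to Zhang and Balzano [7].

For batch spectral methods the critical tail index is four. See [11] for sample covariance matrices, [12] for an exact condition for Wigner matrices, and [13] for rank-one estimation. Truncating the noise while preserving two moments is a standard device from that literature.

## IV. Implications of the Bounds

### A. Phase Transitions

**Proposition 1.** *Let $\alpha=n^{-\beta}$ with $0\le\beta<1$, let $N=n$, and let $\tau>0$ be constant. Suppose the noise has tail index $\nu\in(2,4)$. Define*
$$\nu_c=\begin{cases}2+\dfrac{2}{3-2\beta}&\text{for GROUSE and PETRELS},\\[2mm] \min\Big\{2+\dfrac{2}{3-2\beta},\,3\Big\}&\text{for Oja's method.}\end{cases}$$
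*If $\nu>\nu_c$, the algorithm follows the ODE of [1] uniformly on bounded time intervals. If $\nu<\nu_c$, then $\mathbb P(\Delta_{\lfloor tn\rfloor}>\delta)\to0$ for all $t>0$ and $\delta>\delta_*$.*

*Proof.* By (5) and Theorems 1 and 2, it suffices to compare $N_*$ with $n$. If $H=\sqrt n$, then
$$\log_nN_*=\beta+\frac{4-\nu}{2\nu-4}.$$
This decreases in $\nu$ and equals one at $\nu=2+2/(3-2\beta)$. That value is at most $3$ exactly when $\beta\le1/2$. For Oja's method with $\beta>1/2$, we have $\log_nN_*=\beta+(1-\beta)\frac{4-\nu}{\nu-2}$, which decreases in $\nu$ and equals one at $\nu=3$. ∎

### B. Sample Complexity of Oja's Method and GROUSE

**Proposition 2.** *Let the noise have tail index $\nu\in(2,4)$, and suppose $\Delta_0\to\delta_0\in(0,1)$. Fix $\bar\tau>0$ and a target $\delta\in(\max\{\delta_0,\delta_*\},1)$. Let $\mathcal N$ be the least $k$ for which some deterministic schedule $0\le\eta_j\le\bar\tau/n$ achieves $\mathbb P(\Delta_k>\delta)\ge1/2$. Then*
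$$\mathcal N_{\rm GROUSE}\asymp n+\frac1\alpha\,n^{\frac{4-\nu}{2(\nu-2)}},\qquad \mathcal N_{\rm Oja}\asymp n+\frac1\alpha\min\{\sqrt n,\alpha n\}^{\frac{4-\nu}{\nu-2}}.$$

*Proof.* We must show that $\mathcal N\asymp n+N_*$. By (13) and (14) below and Markov's inequality, a successful schedule has $\sum_{j<k}\eta_j\gtrsim1$. This forces $k\gtrsim n$. Theorem 2, applied along subsequences, then forces $k\gtrsim N_*$.

For the upper bound take $\eta_j=1/N$ with $N=C_0(n+N_*)$. When $\tau=1$ and $\vartheta=0$, equation (2) gives
$$(QQ^\top)^{-1}-I=e^{-tB}\big[(Q_0Q_0^\top)^{-1}-I\big]e^{-tB}.$$
This change of variables is from [1]. Since $\|Q_0^{-1}\|\le1/\Delta_0$, there is a fixed $T$ with $|\det Q(T)|>(1+\delta)/2$.

Restoring $\vartheta\le1/C_0$ changes $Q(T)$ by $\mathcal O(1/C_0)$. By Theorem 1 and (5), the algorithm is within $\mathcal O(C_0^{1-\nu/2})+o(1)$ of the ODE in expectation. The implied constants do not depend on $C_0$, so a large $C_0$ completes the proof. ∎

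### C. Algorithmic Insights

*1. Oja's method versus GROUSE.* For $\beta>1/2$ and $3<\nu<2+2/(3-2\beta)$, Oja's method follows the common ODE while GROUSE collapses. This happens on the same data and with the same step size. For $\nu=3$ and $\alpha=n^{-3/4}$, the optimally tuned methods need $\Theta(n)$ and $\Theta(n^{5/4})$ samples.

*2. Subsampling versus signal strength.* Take $N=n$. For GROUSE and PETRELS, $\kappa\le\mathbb E\mathsf a^4/m$. For Oja's method,
$$\kappa\le\mathbb E\big[|\mathsf a|^3\min\{m/|\mathsf a|,\,|\mathsf a|/m\}\big].$$
Thus missing data can be traded for signal strength over the whole range $\alpha\gg1/n$ if the noise has *three* finite moments for Oja's method, or *four* for GROUSE and PETRELS. By Proposition 1, neither number can be lowered.

## V. Derivations and Proofs of the Theorems

### A. A Common Form of the Updates

We drop the index $k$ and mark updated quantities with $+$. Define
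$$D=\Omega/\alpha,\quad \xi=\Omega a/\sqrt\alpha,\quad z=y/\sqrt\alpha=DUg+\xi,\quad w=\sqrt\alpha\,\widehat w,\quad \rho=r/\sqrt\alpha,$$
$$Z=X^\top DX,\quad V=U^\top DU,\quad \widetilde K=U^\top DX,\quad \varpi=\tfrac1n\operatorname{tr}D,\quad v=1+\|V\|+\varpi .$$
The diagonal entries $D_i$ have mean one and variance at most $1/\alpha$. The number of observed entries is $m\varpi$. By (A.4),
$$\mathbb E\|V-I\|^2+\mathbb E(\varpi-1)^2\lesssim1/m. \tag{6}$$

The test reads $Z\succ\epsilon_0I$. When it is passed, $w=Z^{-1}X^\top z$ and $\rho=z-DXw=\Pi z$, where $\Pi$ projects onto the orthogonal complement of the range of $\Omega X$. In particular, $X^\top\rho=0$.

We have $\mathbb E[zz^\top|D]=D+DUBU^\top D\preceq CvD$ and $\Pi D\Pi\preceq D$. Hence, for a mask that passes the test and any fixed $J\in\mathbb R^{n\times d}$,
$$\mathbb E[\|w\|^2|D]\lesssim v,\qquad \mathbb E[\|J^\top\rho\|^2|D]\lesssim v\operatorname{tr}(J^\top DJ). \tag{7}$$

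For Oja's method, let $e=w/\|w\|$. The matrices $\widetilde X$ and $X$ agree on $e^\perp$, and $\widetilde Xe=(1+\eta\|w\|^2/\alpha)Xe+\eta\|w\|\rho$. The update is therefore also the rotation (1). The two angles are
$$\theta_{\rm GROUSE}=\eta\|\rho\|\|w\|,\qquad \theta_{\rm Oja}=\arctan\frac{\eta\|\rho\|\|w\|}{1+\eta\|w\|^2/\alpha}. \tag{8}$$

For PETRELS, with $b=A^{-1}w/N$,
$$X^+=X+\rho b^\top,\qquad W^+=W+\|\rho\|^2bb^\top,\qquad A^+=A+(ww^\top-\mu A)/N .$$
It follows that $W_k\succeq I$ and $A_k\succeq(1-\mu/N)^kA_0\succeq cI$ for $k\le TN$.

The new column space of PETRELS is obtained by applying (1) to the orthonormal basis $XW^{-1/2}$, with
$$e=\frac{G\bar w}{\|G\bar w\|},\qquad \theta=\arctan(\|\rho\|\|G\bar w\|),\qquad G=\tfrac1NW^{-1/2}A^{-1}W^{-1/2}. \tag{9}$$
Here $\bar w=W^{1/2}w$ is the coefficient vector in that basis. For all three algorithms we set $\theta=0$ when a sample is skipped.

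### B. Proof of Theorem 1

Let $Y=Q$ for Oja's method and GROUSE, and $Y=(K,W,A)$ for PETRELS. Write (2) or (3) as $\dot Y=F(t,Y)$.

Along either ODE, with $W=I$ in (2), the matrix $P=W-K^\top K$ solves an equation $\dot P=P_1-PP_2-P_2^\top P$ with $P_1\succeq0$. Hence $P\succeq0$ and $\|Q(t)\|\le1$. In (3) we also have $W\succeq I$ and $A\succeq e^{-\mu t}A_0$. The solutions therefore exist on $[0,T]$ and are bounded uniformly in $n$ and $N$. Since $\|Q_k\|\le1$ as well, we may assume $\kappa\le1$.

*Truncation.* Put $L^2=\alpha NH$ and $p=\kappa/(HL^2)$. By (4),
$$\mathbb E[\mathsf a^4;|\mathsf a|\le L]\le\alpha N\kappa,\qquad \mathbb E[\mathsf a^2;|\mathsf a|>L]\le\kappa/H .$$
Call a noise entry *marked* if its modulus exceeds $L$, or if an independent coin with success probability $p$ succeeds. Then
$$p\le\mathbb P(\text{marked})\le2p,\qquad \mathbb E[\mathsf a^2;\text{marked}]\le2\kappa/H. \tag{10}$$
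Replace each marked entry by $\mu_1\pm\sigma_1$ with an independent fair sign. Here $\mu_1$ and $\sigma_1$ are the mean and standard deviation of $\mathsf a$ given that it is marked. The resulting variable $\widetilde{\mathsf a}$ has mean zero and variance one. By (10), $\mu_1^2+\sigma_1^2\le2L^2$, so $|\widetilde{\mathsf a}|\le2L$. Consequently,
$$1\le\mathbb E\widetilde{\mathsf a}^4\le\alpha N\kappa+32pL^4=33\,\alpha N\kappa. \tag{11}$$

*One step.* Heavy tails can create large rows in $X$. We measure their total effect by
$$h(X)=\sum_i\phi(x_i),\qquad \phi(x)=\frac{\|x\|^4}{\alpha+\|x\|^2},\qquad \omega=h(X)+\frac1m+\kappa .$$

**Lemma 1.** *Fix the state at a step $k\le TN$, with $\|W\|+\|A\|\lesssim1$ in the case of PETRELS. If the next sample is generated with noise $\widetilde{\mathsf a}$, then $Y^+-Y=F(k/N,Y)/N+M+E$, where*
$$\mathbb EM=0,\quad \mathbb E\|M\|^2\lesssim\frac1{N^2}+\frac{\kappa\omega}N,\quad \mathbb E\|E\|\lesssim\frac\omega N,\quad \mathbb Eh(X^+)\le h(X)+\frac{C\omega}N. \tag{12}$$

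**Lemma 2.** *For Oja's method with $H=m$, the conclusions of Lemma 1 also hold for the original noise $\mathsf a$.*

If $H=\sqrt n$, the probability that the first $TN$ samples contain an observed marked entry is at most $2TNmp=2T\kappa$. We may then replace the entire noise sequence and use Lemma 1. Otherwise we use Lemma 2. In either case (12) is available.

*Iteration.* For PETRELS, let $k^\star$ be the first $k$ with $\|Y_k-Y(k/N)\|>1$. For the other algorithms let $k^\star=\infty$. Before $k^\star$, the state satisfies the hypothesis of Lemma 1 and lies, together with the ODE solution, in a set on which $F$ is uniformly Lipschitz.

By (A.4), $h(X_0)\lesssim1/m$. Iterating the last bound in (12) gives
$$\mathbb E[\omega_k;k<k^\star]\lesssim\kappa+1/m\qquad(k\le TN).$$
Put $\varepsilon=N^{-1/2}+1/m+\kappa$. By Doob's inequality, the stopped partial sums of the $M_k$ have expected maximum $\mathcal O(\varepsilon)$. The stopped sum of the $\|E_k\|$ has expectation $\mathcal O(\varepsilon)$. The discretization error of the ODE is $\mathcal O(N^{-2})$ per step. The discrete Gronwall inequality now yields
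$$\mathbb E\max_{k\le k^\star\wedge TN}\|Y_k-Y(k/N)\|\lesssim\varepsilon .$$
In particular, $\mathbb P(k^\star\le TN)\lesssim\varepsilon$. Finally, $Q$ is always bounded and is a Lipschitz function of $Y$ before $k^\star$. This proves Theorem 1. ∎

### C. A Determinant Inequality

In an orthonormal basis of $\mathbb R^d$ containing $e$, the rotation (1) changes only one column of $Q$. The new column is $\cos\theta\,Qe+\sin\theta\,U^\top\rho/\|\rho\|$, and the other columns have norm at most one. Multilinearity and Hadamard's inequality give
$$\Delta^+\le|\cos\theta|\,\Delta+|\sin\theta|\frac{\|U^\top\rho\|}{\|\rho\|}\le\Delta-\tfrac12\Delta\sin^2\theta+\zeta. \tag{13}$$
Here $\zeta=C\eta(\|w\|^2+\|w\|\|U^\top\rho\|)$ if the test is passed, and $\zeta=0$ otherwise. The second inequality uses (8) and (9). For PETRELS we restrict to $k\le TN$.

By (6) and (7), uniformly over all states,
$$\mathbb E_k\zeta_k\lesssim\eta_k\,\mathbb Ev^{3/2}\lesssim\eta_k. \tag{14}$$
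For PETRELS, the update formulas also show that
$$\|K^+\|+\|A^+\|\le\|K\|+\|A\|+\zeta. \tag{15}$$
The gain per step is thus controlled by second moments alone. The next lemma bounds the loss from below. It does not require the current iterate to be incoherent.

**Lemma 3.** *Fix $\delta>\delta_*$ and $C_1>0$. Suppose $\Delta_k\ge\delta$ and $0<\eta_k\le C_1/n$. For PETRELS suppose also that $k\le TN$ and $\|K_k\|+\|A_k\|\le C_1$. There are constants $c,c_0,C>0$ such that, with $\ell^2=c_0\alpha H/\eta_k$, the event*
$$\sin^2\theta_k\ge c\,\frac{H^2}{n},\qquad \frac{\|U^\top\rho_k\|}{\|\rho_k\|}\le\frac C{\sqrt n}$$
*has conditional probability at least $c\,m\,\mathbb P(\ell<|\mathsf a|\le2\ell)$.*

### D. Proof of Theorem 2

Choose $\delta'\in(\delta_*,\delta)$ and a large $C_1$. Let $\mathcal C_k$ be the event $\{\Delta_k\ge\delta'\}$, intersected with $\{\|K_k\|+\|A_k\|\le C_1\}$ for PETRELS. Since $\ell^2\gtrsim mH\to\infty$, Lemma 3 shows that on $\mathcal C_k$,
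$$\mathbb E_k[\Delta_k\sin^2\theta_k]\gtrsim\frac{H^2}n\,m\Big(\frac{\eta_k}{\alpha H}\Big)^{\nu/2}=\eta_k(\eta_kN_*)^{\nu/2-1}. \tag{16}$$

Fix a small $s>0$. Choose a final window $\mathcal W=\{k',\dots,k_n-1\}$ with $s\le\sum_{k\in\mathcal W}\eta_k\le2s$. Sum (13) over this window and use (14) and (16). This gives
$$\sum_{k\in\mathcal W}\eta_k(\eta_kN_*)^{\nu/2-1}\,\mathbb P(\mathcal C_k)\lesssim1 .$$
The steps with $\eta_k<(k_nN_*)^{-1/2}$ have total size at most $(k_n/N_*)^{1/2}\to0$. The remaining steps in the window have total size at least $s/2$, and each satisfies $\eta_kN_*\ge(N_*/k_n)^{1/2}\to\infty$. Hence there are deterministic indices $j_n\in\mathcal W$ with $\mathbb P(\mathcal C_{j_n})\to0$.

For PETRELS, (14) and (15) give $\mathbb P(\|K_{j_n}\|+\|A_{j_n}\|>C_1)\le C/C_1$. For all three algorithms, (13) gives $\Delta_{k_n}\le\Delta_{j_n}+\sum_{k\in\mathcal W}\zeta_k$. By Markov's inequality,
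$$\limsup_n\mathbb P(\Delta_{k_n}>\delta)\le\frac C{C_1}+\frac{Cs}{\delta-\delta'},$$
with $C$ independent of $C_1$ and $s$. Let $C_1\to\infty$ and $s\to0$. ∎

### E. Proof of Theorem 3

Here $H=\sqrt n$. If $\mathbb P(|\mathsf a|>x)=\mathcal O(x^{-\nu})$ with $2<\nu<4$, integrating the tail in (4) gives $\kappa=\mathcal O(n^{2-3\nu/4})$. The same holds with $o$ in place of $\mathcal O$. All upper bounds therefore follow from Theorem 1.

For the lower bounds, fix $\delta>0$ with $\Delta_0\ge2\delta$. Apply Lemma 3, taking $C_1=2+\|A_0\|$ for PETRELS and $C_1=\tau$ otherwise. The level $\ell=\ell_n$ is a constant multiple of $n^{3/4}$. Put
$$\pi_n=n^2\,\mathbb P(\ell_n<|\mathsf a|\le2\ell_n).$$
By the first inequality in (13), there is $c_1\in(0,\delta]$ such that the event of Lemma 3 lowers $\Delta$ by at least $2c_1$.

Let $k_n=\lfloor tn\rfloor$. By (14), for small $t$ the following holds from any state at any step before $k_n$: with conditional probability at least $1/2$, the remaining $\zeta_k$ with $k<k_n$ sum to at most $c_1/2$. Decrease $t$ so that also $|\det Q(k_n/n)|\ge\Delta_0-c_1/4$.

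Let $k^\star$ be the first $k$ with $\Delta_k\le\Delta_0-c_1$, and let $p_n=\mathbb P(k^\star\le k_n)$. For $k<k_n$, the event
$$\Big\{k^\star>k,\ \sum_{j<k}\zeta_j\le c_1/2\Big\}$$
has probability at least $1/2-p_n$. On it, $\delta\le\Delta_k\le\Delta_0+c_1$, and (15) supplies the remaining hypothesis of Lemma 3. So $k^\star=k+1$ with conditional probability at least $c\pi_n/n$. Summing over $k$ gives
$$p_n\ge c\,\frac{k_n}n\,\pi_n\big(\tfrac12-p_n\big),\qquad\text{hence}\qquad p_n\gtrsim\min\{1,\pi_n\}.$$
Conditioning at $k^\star$ gives $\mathbb P(\Delta_{k_n}\le\Delta_0-c_1/2)\ge p_n/2$. The determinant is Lipschitz on the unit ball, so
$$\mathbb E\|Q_{k_n}-Q(k_n/n)\|\gtrsim\min\{1,\pi_n\}.$$

This proves part 3. It also shows that $\mathrm{err}_n\to0$ forces $\pi_n\to0$, and that $\mathrm{err}_n=\mathcal O(n^{-1/2})$ forces $\pi_n=\mathcal O(n^{-1/2})$. For large $x$, the interval $(x,3x/2]$ lies in $(\ell_n,2\ell_n]$ for some $n\asymp x^{4/3}$. Summing over a geometric sequence of such intervals gives the tail conditions in parts 1 and 2. ∎

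## VI. Conclusion

The ODEs of [1] extend to vanishing subsampling ratios and to heavy tails, up to an explicit boundary. That boundary depends on the algorithm, because imputation limits how far one large entry can turn Oja's estimate. Our lower bounds concern the three algorithms as defined, and do not apply to variants that clip the data or choose the step size after seeing the sample. We have not identified the limiting dynamics on the phase boundary, or treated a bounded number of observed entries per sample.

## References

[1] C. Wang, Y. C. Eldar and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," arXiv:1805.06834, 2018.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, 1982.

[3] L. Balzano, R. Nowak and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," in *Proc. Allerton Conf.*, 2010.

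[4] Y. Chi, Y. C. Eldar and R. Calderbank, "PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[5] L. Balzano, Y. Chi and Y. M. Lu, "Streaming PCA and subspace tracking: The missing data case," *Proc. IEEE*, vol. 106, 2018.

[6] L. Balzano, "On the equivalence of Oja's algorithm and GROUSE," in *Proc. AISTATS*, 2022.

[7] D. Zhang and L. Balzano, "Global convergence of a Grassmannian gradient descent algorithm for subspace estimation," in *Proc. AISTATS*, 2016.

[8] R. Gheissari and A. Jagannath, "Universality of high-dimensional scaling limits of stochastic gradient descent," arXiv:2512.13634, 2025.

[9] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[10] L. Balzano and S. J. Wright, "Local convergence of an algorithm for subspace identification from partial data," *Found. Comput. Math.*, vol. 15, 2015.

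[11] A. Auffinger, G. Ben Arous and S. Péché, "Poisson convergence for the largest eigenvalues of heavy tailed random matrices," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[12] J. O. Lee and J. Yin, "A necessary and sufficient condition for edge universality of Wigner matrices," *Duke Math. J.*, vol. 163, 2014.

[13] G. Vianna, "An exact tail condition for the largest error in estimating a rank-one direction," arXiv:2609.05244, 2026.

# Supplementary Materials

Sections S-I and S-II prove Lemma 1. In them the state is fixed, the noise entries $a_i$ satisfy (11), and $\omega\lesssim1$. Sections S-III and S-IV prove Lemmas 2 and 3.

## S-I. Inequalities for the Mask and the Sample

Direct differentiation shows that, in any dimension,
$$\phi(x)\asymp\min\Big\{\|x\|^2,\frac{\|x\|^4}\alpha\Big\},\quad \|\nabla\phi(x)\|\lesssim\min\Big\{\|x\|,\frac{\|x\|^3}\alpha\Big\},\quad \|\nabla^2\phi(x)\|\lesssim\min\Big\{1,\frac{\|x\|^2}\alpha\Big\}. \tag{S-1}$$
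From now on $J$ is the matrix with rows $\nabla\phi(x_i)$. It satisfies $\operatorname{tr}(J^\top DJ)\lesssim\operatorname{tr}Z$ and $\mathbb E\operatorname{tr}(J^\top DJ)\lesssim h(X)$. With $t_i=\|x_i\|^2+\|u_i\|^2+1/n$, assumption (A.4) gives
$$\sum_i\min\{t_i,t_i^2/\alpha\}\lesssim\omega. \tag{S-2}$$

### A. Regular masks

The tuple $S=(V,\widetilde K,Z,\varpi)$ has mean $\bar S=(I,K,W,1)$. We can write $S-\bar S=\sum_i(D_i-1)S_i$ with deterministic $S_i$ and $\|S_i\|\lesssim t_i$. By (S-2), the part of this sum with $t_i\le\alpha$ has second moment $\mathcal O(\omega)$, and the other part has first absolute moment $\mathcal O(\omega)$. Hence
$$\mathbb E\min\{\|S-\bar S\|,\|S-\bar S\|^2\}\lesssim\omega .$$

Let $\mathcal R=\{\|S-\bar S\|\le(1-\epsilon_0)/2\}$. On $\mathcal R$ the test is passed, $\varpi\le2$, and $V$, $Z$, $Z^{-1}$ and $J^\top DJ$ are bounded. The last display and (6) give
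$$\mathbb E[v^2+\|S-\bar S\|;\mathcal R^c]\lesssim\omega. \tag{S-3}$$
Let $f$ have bounded $C^2$ norm on the ball that defines $\mathcal R$. Expand $f$ at $\bar S$. The linear term has mean zero, and (S-3) controls its contribution on $\mathcal R^c$. Therefore
$$\mathbb E[f(S);\mathcal R]=f(\bar S)+\mathcal O(\omega). \tag{S-4}$$

### B. An envelope for the projections

Define
$$\Xi=1+\|g\|^2+\|U^\top\xi\|^2+\|X^\top\xi\|^2+\|J^\top\xi\|^2 .$$
Use $w=Z^{-1}(\widetilde K^\top g+X^\top\xi)$ and $\rho=\xi+D(Ug-Xw)$, together with $D\xi=\xi/\alpha$ and $D^2=D/\alpha$. On $\mathcal R$ they give
$$\|w\|^2+\|U^\top\rho\|^2+\|J^\top\rho\|^2\lesssim\Xi,\qquad \|\rho-\xi\|^2+\big|\|\rho\|^2-\|\xi\|^2\big|\lesssim\Xi/\alpha. \tag{S-5}$$

Given $D$, the last three terms of $\Xi$ form a sum of $3d$ squares $(q^\top a)^2$. Each $q$ is supported on the observed set. On $\mathcal R$ it satisfies $\|q\|\lesssim1$ and $q_i^2\lesssim\Omega_{ii}\min\{1,t_i/\alpha\}$. Thus $\mathbb E[\sum_iq_i^4;\mathcal R]\lesssim\omega$ by (S-2). Since $\mathbb E[(q^\top a)^4|D]\le3\|q\|^4+\mathbb Ea_1^4\sum_iq_i^4$, we obtain from (11) that
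$$\mathbb E[\Xi^2;\mathcal R]\lesssim1+\alpha N\kappa\omega\lesssim\alpha N\kappa. \tag{S-6}$$

Let $\Xi^{(i)}$ be $\Xi$ with $a_i$ set to zero, and let $\chi_i=\sum_qq_i^2$. Then $\Xi\le2\Xi^{(i)}+2\chi_ia_i^2$. On $\mathcal R$ we have $\mathbb E[\Xi^{(i)}|D]\lesssim1$ and $\sum_i\chi_i\lesssim1$. Independence and (11) give, on $\mathcal R$,
$$\mathbb E[\xi_i^2\Xi|D]\lesssim D_i+\chi_iN\kappa,\qquad \sum_i\mathbb E\big[\min\{\xi_i^4,N\xi_i^2\}\Xi\,\big|D\big]\lesssim N^2\kappa. \tag{S-7}$$
For the second bound, pair $\xi_i^4$ with $\Xi^{(i)}$ and $N\xi_i^2$ with $\chi_ia_i^2$, and use $\operatorname{tr}D\le2N$.

### C. Samples of large norm

We claim that on $\mathcal R$,
$$\mathbb E\big[\|\xi\|^2\Xi;\ \|\xi\|^2>4N\,\big|D\big]\lesssim N\kappa. \tag{S-8}$$
Let $f(s)=(s-2N)_+^2/(N+(s-2N)_+)$. Then $0\le f'\le1$, the derivative $f'$ is $(2/N)$-Lipschitz, and $f(s)\ge s/3$ for $s>4N$. Write $f=f(\|\xi\|^2)$. Since $\mathbb E[\|\xi\|^2|D]\le2N$,
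$$\mathbb E[f|D]\le\frac{\operatorname{Var}(\|\xi\|^2|D)}N\le\frac{2m\,\mathbb Ea_1^4}{\alpha^2N}\lesssim N\kappa .$$
For observed $i$, the inequality $f\le f(\|\xi\|^2-\xi_i^2)+\xi_i^2$ gives
$$\mathbb E[fa_i^2|D]\le\mathbb E[f|D]+\mathbb Ea_1^4/\alpha\lesssim N\kappa .$$
For distinct observed $i,j$, we may replace $f$ in $\mathbb E[fa_ia_j|D]$ by its mixed second difference in $\xi_i^2$ and $\xi_j^2$. Each added term is independent of $a_i$ or of $a_j$, so it contributes zero. The mixed difference has modulus at most $2\xi_i^2\xi_j^2/N$. Hence
$$|\mathbb E[fa_ia_j|D]|\le\frac{2(\mathbb E|a_1|^3)^2}{\alpha^2N}\le\frac{2\,\mathbb Ea_1^4}{\alpha^2N}\lesssim\frac\kappa\alpha .$$
Since $(\sum_i|q_i|)^2\lesssim m$, these estimates yield $\mathbb E[f\cdot(q^\top a)^2|D]\lesssim N\kappa$. As $g$ is independent of $f$, this proves (S-8).

Finally, define
$$\mathcal G=\mathcal R\cap\{\|\xi\|^2\le4N\}\cap\{\Xi\le\alpha N\},\qquad \Theta=\frac\Xi N+\frac{\|\xi\|^2\Xi}{N^2}+\frac{\Xi^2}{\alpha N^2}.$$
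If $\|\xi\|^2>4N$, the first two terms of $\Theta$ are controlled by (S-8). If $\|\xi\|^2\le4N$ and $\Xi>\alpha N$, they are bounded by a multiple of the third term, which is controlled by (S-6). Therefore
$$\mathbb E[\Theta;\mathcal R\setminus\mathcal G]\lesssim\kappa/N,\qquad\text{and}\qquad \Theta\lesssim\Xi/N\ \text{ on }\mathcal G. \tag{S-9}$$

## S-II. Proof of Lemma 1

### A. Deterministic bounds

When the test is passed, each update has the form $X^+=X\Gamma+\rho b^\top$. For Oja's method and GROUSE, $\Gamma=I-(1-\cos\theta)ee^\top$ and $b=\sin\theta\,e/\|\rho\|$. For PETRELS, $\Gamma=I$ and $b=A^{-1}w/N$. In all cases $\Gamma$ is a symmetric contraction and $\|b\|\lesssim\|w\|/N$.

Expanding the squares shows that $\|x_i^+\|$ is at most the norm of
$$(x_i,0)+\rho_i\Big(\Gamma b,\sqrt{\|b\|^2-\|\Gamma b\|^2}\Big)\in\mathbb R^{d+1}.$$
The function $\phi$ increases with the norm. Taylor's theorem and (S-1) therefore give, with $p_i=\rho_i^2\|b\|^2$,
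$$h(X^+)-h(X)\le(J^\top\rho)^\top\Gamma b+C\sum_ip_i\min\Big\{1,\frac{\|x_i\|^2+p_i}\alpha\Big\}. \tag{S-10}$$
Together with the update formulas, this implies
$$\|Y^+-Y\|+(h(X^+)-h(X))_+\lesssim\frac{1+\|w\|(\|w\|+\|U^\top\rho\|+\|J^\top\rho\|)}N+\frac{\|\rho\|^2\|w\|^2}{N^2}. \tag{S-11}$$

### B. The complement of $\mathcal G$

On $\mathcal R$, the right side of (S-11) is $\mathcal O(\Theta)$ by (S-5). By (S-9), its expectation on $\mathcal R\setminus\mathcal G$ is $\mathcal O(\kappa/N)$.

Now take a mask in $\mathcal R^c$ that passes the test. We have $\|\rho\|^2\le2\|\xi\|^2+2v\|g\|^2/\alpha$. We also have $\|w\|^2\lesssim v\|g\|^2+\sum_q(q^\top a)^2$, where $q$ here runs over the orthonormal columns of $\Omega XZ^{-1/2}/\sqrt\alpha$. Since
$$\mathbb E[\|\xi\|^2(q^\top a)^2|D]\le\operatorname{tr}D+\mathbb Ea_1^4/\alpha,$$
it follows that $\mathbb E[\|\rho\|^2\|w\|^2|D]\lesssim Nv^2$. By (7), the right side of (S-11) has conditional expectation at most $C(v^2+\operatorname{tr}(J^\top DJ))/N$. Skipped samples contribute nothing. Applying (S-3), we conclude that
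$$\mathbb E\big[\|Y^+-Y\|+(h(X^+)-h(X))_+;\mathcal G^c\big]\lesssim\omega/N. \tag{S-12}$$

### C. The increment of $Y$

On $\mathcal R$, define the leading increment for Oja's method and GROUSE by
$$\mathcal I=\eta U^\top\rho w^\top-\tfrac12\eta^2\|\xi\|^2Qww^\top,$$
and for PETRELS by
$$\mathcal I=\Big(\frac{U^\top\rho w^\top A^{-1}}N,\ \frac{\|\xi\|^2A^{-1}ww^\top A^{-1}}{N^2},\ \frac{ww^\top-\mu A}N\Big).$$
In both cases $\|\mathcal I\|\lesssim\Theta$.

On $\mathcal G$, put $\iota=\Xi/(\alpha N)\le1$ and $\theta_0=\eta\|\rho\|\|w\|$. By (S-5), $\theta_0^2\lesssim\Xi/N\le\iota$ and $\eta\|w\|^2/\alpha\lesssim\iota$. Both angles in (8) therefore equal $\theta_0(1+\mathcal O(\iota))$. For these two algorithms it follows that $b$ and $\Gamma b$ both equal $\eta w(1+\mathcal O(\iota))$, and that $1-\cos\theta=\frac12\theta_0^2(1+\mathcal O(\iota))$. Using (S-5) to replace $\|\rho\|^2$ by $\|\xi\|^2$, we get for all three algorithms
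$$\|Y^+-Y-\mathcal I\|\lesssim\frac{\Xi^2}{\alpha N^2}\quad\text{on }\mathcal G. \tag{S-13}$$
By (S-6), this error has expectation $\mathcal O(\kappa/N)$.

On $\mathcal R$, direct computation gives
$$\begin{aligned}
\mathbb E[ww^\top|D]&=Z^{-1}(Z+\widetilde K^\top B\widetilde K)Z^{-1},\\
\mathbb E[\rho w^\top|D]&=D(U-XZ^{-1}\widetilde K^\top)B\widetilde KZ^{-1},\\
\mathbb E[\|\xi\|^2ww^\top|D]&=n\varpi\,\mathbb E[ww^\top|D]+\alpha^{-1}(\mathbb Ea_1^4-1)Z^{-1}.
\end{aligned} \tag{S-14}$$
The last term is $\mathcal O(N\kappa)$. Hence $N\,\mathbb E[\mathcal I|D]=f(S)+\mathcal O(\kappa)$, where $f$ has bounded $C^2$ norm and $f(\bar S)=F(k/N,Y)$. By (S-4) and (S-9),
$$\mathbb E[\mathcal I;\mathcal G]=F(k/N,Y)/N+\mathcal O(\omega/N).$$

Set $M=\mathcal I\mathbf 1_{\mathcal G}-\mathbb E[\mathcal I;\mathcal G]$, and let $E$ be the rest of the increment. The last display, (S-12) and (S-13) give $\mathbb E\|E\|\lesssim\omega/N$. By (S-9) and (S-6),
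$$\mathbb E\|M\|^2\lesssim\mathbb E[\Xi^2;\mathcal R]/N^2\lesssim N^{-2}+\kappa\omega/N .$$

### D. The increment of $h$

By (S-12), it remains to bound the expectation of (S-10) on $\mathcal G$.

Up to an error $\mathcal O(\Xi^2/(\alpha N^2))$, the linear term equals $(J^\top\rho)^\top G_0w$, where $G_0=\eta I$ or $G_0=A^{-1}/N$. By (S-9), we may take its expectation on $\mathcal R$ instead of $\mathcal G$ at cost $\mathcal O(\kappa/N)$. By (S-14), (S-1) and (S-2), that expectation is at most
$$\frac CN\,\mathbb E\sum_iD_i\|\nabla\phi(x_i)\|(\|u_i\|+\|x_i\|)\lesssim\frac\omega N .$$

For the sum in (S-10), write $p_i\lesssim p_i'+p_i''$, where $p_i'=\xi_i^2\Xi/N^2$ and $p_i''=(\rho_i-\xi_i)^2\Xi/N^2$. Considering which of the two is larger, we bound the sum by a multiple of
$$\sum_ip_i''+\sum_ip_i'\min\Big\{1,\frac{\|x_i\|^2}\alpha\Big\}+\sum_i\frac{(p_i')^2}\alpha .$$
Each term has expectation $\mathcal O(\kappa/N)$ on $\mathcal G$:

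- The first is $\mathcal O(\Xi^2/(\alpha N^2))$ by (S-5), and (S-6) applies.
- By (S-7), the second has conditional expectation $\mathcal O\big((\operatorname{tr}Z/\alpha+N\kappa)/N^2\big)$. Here $1/\alpha\lesssim N\kappa$ by (11).
- On $\mathcal G$, $(p_i')^2/\alpha\lesssim\min\{\xi_i^4,N\xi_i^2\}\Xi/N^3$, and (S-7) applies.

This proves Lemma 1. ∎

## S-III. Proof of Lemma 2

Apply one Oja step from the same state to the original sample and to its modified version. The two updates agree unless some observed entry is marked. Call this event $\mathcal B$. By Lemma 1, it suffices to prove for each version that
$$\mathbb E\big[\|Q^+-Q\|+|h(X^+)-h(X)|;\mathcal B\big]\lesssim\kappa/N. \tag{S-15}$$

Suppose the test is passed. The denominator in (8) and the inequality $(1+s)^2\ge4s$ give
$$\theta^2\le\frac{\eta^2\|\rho\|^2\|w\|^2}{4\eta\|w\|^2/\alpha}\le\frac{\eta\|y\|^2}4 .$$
This is where imputation helps: the squared angle is at most quadratic in the sample, whereas for GROUSE it is quartic.

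The Hessian of $\phi$ is bounded, $\|J\|_{\rm F}\lesssim1$, and $\|X^+-X\|_{\rm F}\le\theta$. Hence
$$\|Q^+-Q\|+|h(X^+)-h(X)|\lesssim\theta^2+\|w\|(\|U^\top\rho\|+\|J^\top\rho\|)/N .$$
The test implies $\|w\|\le\|y\|/\sqrt{\epsilon_0}$. Since $\rho$ is supported on the observed set, $\|U^\top\rho\|\le\|V\|^{1/2}\|y\|$ and $\|J^\top\rho\|\lesssim(\operatorname{tr}Z)^{1/2}\|y\|$. The last display is thus at most $C(v+\operatorname{tr}Z)^{1/2}\|y\|^2/N$.

We have $\|y\|^2\le2\sum_{i\text{ observed}}a_i^2+2\|V\|\|g\|^2$. Both versions of the noise satisfy (10), and $H=m$ gives $p\le\kappa/m^3$. A union bound over the marked entry yields
$$\mathbb E[\|y\|^2;\mathcal B\,|D]\lesssim m\varpi\Big(\frac\kappa m+p\,(m\varpi+\|V\|)\Big)\lesssim\kappa\varpi v .$$
Next, $\mathbb E(v+\operatorname{tr}Z)\lesssim1$ and $\mathbb E\varpi^4\lesssim1$. Forcing two coordinates to be observed raises $\varpi$ by at most $2/m$. Expanding $(\operatorname{tr}V)^2$ therefore gives $\mathbb E[\varpi^2(\operatorname{tr}V)^2]\lesssim\mathbb E(\operatorname{tr}V)^2\lesssim1$. So $\mathbb E[\varpi^2v^2]\lesssim1$, and the Cauchy–Schwarz inequality proves (S-15). ∎

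## S-IV. Proof of Lemma 3

For PETRELS, $W\succeq I$ gives $\|W\|\le\det W=(\det K/\Delta)^2\lesssim1$. All eigenvalues of $G$ in (9) are therefore of order $\eta$. Also, the test is passed whenever it would be passed by $XW^{-1/2}$. We may thus work in an orthonormal basis for all three algorithms, and we write $X,Z,\widetilde K,w$ for the quantities in that basis. The smallest singular value of $Q$ is at least $\Delta\ge\delta$.

### A. The test is passed with probability bounded below

Suppose first that $\delta^2>\epsilon_0$. Split the sum $\widetilde K-Q=\sum_i(D_i-1)u_ix_i^\top$ according to whether $\|u_i\|^2\le\alpha/\sqrt m$. The part where this holds has second moment $\mathcal O(m^{-1/2})$. Over the other rows, $\sum\|u_i\|^2\lesssim m^{-1/2}$ by (A.4), so their part has first absolute moment $\mathcal O(m^{-1/4})$.

For any unit vector $q$, we have $\|\widetilde Kq\|^2\le\|V\|\,q^\top Zq$. Together with (6), this shows that $Z\succ\epsilon_0I$ with probability $1-o(1)$, uniformly in $X$.

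Suppose instead that $\alpha$ is constant. For $s>0$, at most $d/s$ rows have $\|x_i\|^2>s$. With probability at least $\alpha^{d/s}$ they are all observed. Their contribution to $Z$ then dominates their contribution to $I=\sum_ix_ix_i^\top$. The contribution of the other rows is independent and has mean-square deviation at most $ds/\alpha$. For small fixed $s$, Chebyshev's inequality gives $\mathbb P(Z\succ\epsilon_0I)\ge\alpha^{d/s}/2$.

### B. Many rows have the typical size

We have $\delta\le\|Q\|\le\sum_i\|u_i\|\|x_i\|$. Rows with $\|x_i\|<\delta/(2\sqrt{dn})$ contribute at most $\delta/2$. If there are $n_1$ other rows, Hölder's inequality and (A.4) give $\delta/2\lesssim(n_1/n)^{1/4}$. Hence $n_1\gtrsim n$.

At most $2dn/C_2$ rows have $\|x_i\|^2+\|u_i\|^2>C_2/n$. Removing them for a large constant $C_2$ leaves a set $\mathcal T$ such that
$$|\mathcal T|\gtrsim n,\qquad \|x_i\|\asymp n^{-1/2},\qquad \|u_i\|\lesssim n^{-1/2}\qquad(i\in\mathcal T).$$

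### C. One large entry on a typical row

For $i\in\mathcal T$, let $\xi^{(i)}$ be $\xi$ with its $i$th entry set to zero. Let $\mathcal E_i$ be the event that entry $i$ is observed, $\ell<|a_i|\le2\ell$, $Z\succ\epsilon_0I$, and
$$\|Z\|+\|V\|+\|g\|+\|X^\top\xi^{(i)}\|+\|U^\top\xi^{(i)}\|+\|\xi^{(i)}\|^2/n\le C_3 .$$
The last two conditions do not involve $a_i$. Given that entry $i$ is observed, the displayed sum has bounded expectation. This conditioning can only increase the probability that $Z\succ\epsilon_0I$. By part A and Markov's inequality, a large constant $C_3$ ensures
$$\mathbb P(\mathcal E_i)\gtrsim\alpha\,\mathbb P(\ell<|\mathsf a|\le2\ell).$$

On $\mathcal E_i$ we have $\xi_i^2\asymp c_0H/\eta$, so $\xi_i^2/n\to\infty$. Thus $\xi_i$ is the unique entry of largest modulus, and the events $\mathcal E_i$ are disjoint. Their union has the probability required by the lemma.

On $\mathcal E_i$,
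$$w=Z^{-1}\big(\xi_ix_i+\mathcal O(1)\big),\qquad\text{so}\qquad \|w\|\asymp|\xi_i|/\sqrt n .$$
In the formula $\rho=\xi+D(Ug-Xw)$, we have $\|\xi^{(i)}\|\lesssim\sqrt n$ and $\|D(Ug-Xw)\|\lesssim|\xi_i|/\sqrt m$. Both are $o(|\xi_i|)$, so $\|\rho\|\asymp|\xi_i|$. Moreover,
$$\|U^\top\rho\|=\|\xi_iu_i+U^\top\xi^{(i)}+Vg-\widetilde Kw\|\lesssim|\xi_i|/\sqrt n .$$
This proves the bound on $\|U^\top\rho\|/\|\rho\|$.

Finally, $\eta\|\rho\|\|w\|\asymp c_0H/\sqrt n\le c_0$. For Oja's method we also have $\eta\|w\|^2/\alpha\asymp c_0H/m\le c_0$. For large $n$, the implied constants do not depend on $c_0$. Choose $c_0$ small. Then (8) and (9) give $\theta\le1$ and $\theta\asymp c_0H/\sqrt n$ for all three algorithms. Hence $\sin^2\theta\gtrsim H^2/n$, which proves Lemma 3. ∎
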